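# Model Averaging against the Best Possible Model List: List Size, Water-Filling, and Minimax Risks in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle comparisons of model selection (MS) and model averaging (MA) give both methods the same candidate models. They leave open whether the advantage of MA would survive if MS were supplied with a better list. We answer this question for fixed-design regression with Gaussian errors of known variance. The signals considered are those that a nested sequence of models approximates at least as well as it approximates a reference signal. The selector may use any $M$ linear models, with offsets allowed, and any rule for choosing among their least squares fits. When the oracle MS risk $s$, measured in noise units, diverges, we determine the first-order minimax risk for every $M$. It equals the oracle MA risk plus the Gaussian distortion–rate function of the componentwise MA gains at rate $\log M$. Consequently, no list with $\log M=o(s)$ improves asymptotically on the nested MS oracle, and a substantial MA gain can be matched if and only if $\log M/s\to\infty$. On a Sobolev ellipsoid of smoothness $\beta$, selection from a list with $\log M=o(s)$ asymptotically needs at least $1+1/\beta$ times as many observations as averaging. The lower bounds follow from a finite-sample inequality for Gaussian signals, which rests on a determinant bound for arbitrary projections.

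## 1 Introduction

### 1.1 Oracle comparisons of selection and averaging

Given several regression models, MS reports the fit of one of them, while MA reports a weighted combination of their fits. Each approach has an efficiency theory relative to its own oracle (Li, 1987; Hansen, 2007; Peng, Li and Yang, 2023). A more recent literature compares the two oracles directly.

For nested models, Peng and Yang (2022) and Xu and Zhang (2022) showed that MA removes a fixed fraction of the oracle MS risk when the coefficients decay slowly. G. Cui and Yang (2026) removed the decay conditions. They wrote both oracle risks in terms of one pool-adjacent-violators (PAVA) partition, and proved that the gain is substantial exactly when blocks near the noise level carry a nonvanishing share of the risk. B. Cui and Yang (2026) studied non-nested collections along a greedy oracle path.

Data-driven selection has also been compared with averaging. Juditsky, Rigollet and Tsybakov (2008) exhibited dictionaries on which every selector has suboptimal excess risk. Chen, Klusowski and Tan (2023) showed that stacking dominates selection by AIC or BIC among nested models whose dimensions differ by at least three.

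### 1.2 The role of the candidate list

In all of these comparisons, the selector is confined to the models being averaged. A proponent of selection can reply that the list was poorly chosen. One could change the basis, try other orderings, add non-nested models, or replace AIC by a better rule. Some reply of this kind must succeed, since a sufficiently fine list can approximate any estimator. Three questions therefore arise.

- *Does the gain belong to averaging or to the list?* To attribute it to averaging, one needs a lower bound that holds for all lists and all selection rules at once.
- *How many models does selection need to catch up?* The nested gain is at most a factor of two, so the answer requires sharp constants.
- *Is the conclusion limited to exceptional signals or short lists?* Trees and subset searches produce exponentially many models, and a worst-case bound may not describe a typical signal.

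Two earlier results treat special cases. Donoho, Liu and MacGibbon (1990) compared one fixed coordinate projection with the minimax linear estimator. Closest to the present work, Zhu and Lafferty (2018) found the sharp minimax risk over Sobolev ellipsoids of estimators that take at most $M$ values. Such estimators select among $M$ models of dimension zero. A selected least squares fit also contains continuously estimated parameters, so their bound on mutual information does not apply to it.

### 1.3 Our contributions

We work with a fixed design and homoscedastic Gaussian errors of known variance. A model is any affine subspace of the sample space. Write $s$ for the oracle MS risk in noise units.

- *The minimax risk of selection for every list size.* For classes defined by bounds on the nested approximation errors, with $s\to\infty$, we obtain the first-order risk of the best procedure with $M$ models. The formula moves from the oracle MS risk to the oracle MA risk by reverse water-filling.
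- *A threshold for matching averaging.* On these classes, lists with $\log M=o(s)$ recover none of a substantial gain, and full recovery requires $\log M/s\to\infty$. The criterion of G. Cui and Yang (2026) thus decides whether averaging substantially beats every selection procedure with $\log M=O(s)$. We also obtain the analogue of Pinsker's constant for model selection.
- *Finite-sample bounds for typical signals.* For Gaussian signals, the lower bound holds in expectation with no remainder, and in a slightly weaker form with high probability. A fixed fraction of a substantial gain also survives for tree-type lists and for all subsets of a well-conditioned dictionary.
- *A list that attains the bound.* We construct a list and a deterministic selection rule with the optimal first-order risk. Offsets can be dispensed with when the first coefficient is of constant order on the original scale, $s=o(n)$ and $M\to\infty$.

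Section 2 gives the set-up, and Section 3 states the main theorem and its consequences. Sections 4 and 5 present the lower and upper bounds. Section 6 concludes, and the Appendix contains all proofs.

## 2 Model set-up

Let $y=\mu+\epsilon$ with $\epsilon\sim N(0,\sigma^2I_n)$ and $\sigma$ known. The mean $\mu$ lies in the column space of a fixed $n\times p$ matrix of full column rank. The $m$th nested model uses the first $m$ columns. Orthonormalize the columns in order and complete them to an orthonormal basis $\phi_1,\dots,\phi_n$. With $Y_j=\phi_j^{\mathsf T}y/\sigma$ and $\theta_j=\phi_j^{\mathsf T}\mu/\sigma$, we have

$$
Y=\theta+Z,\qquad Z\sim N(0,I_n),\qquad \theta_j=0\ \text{ for } j>p. \tag{1}
$$

The loss $\|\hat\theta-\theta\|^2$ is the usual loss $n^{-1}\|\hat\mu-\mu\|^2$ in units of $\sigma^2/n$. The design, $p$ and $\theta$ may all depend on $n$.

Let $\Lambda_m(\theta)=\sum_{j>m}\theta_j^2$ be the approximation error of the $m$th model. The nested oracle risks are

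$$
R_{\rm MS}(\theta)=\min_{1\le m\le p}\{m+\Lambda_m(\theta)\},\qquad
R_{\rm MA}(\theta)=\min_{1=\gamma_1\ge\dots\ge\gamma_p\ge0}\ \sum_{j=1}^p\{(1-\gamma_j)^2\theta_j^2+\gamma_j^2\},
$$

where $\gamma_j$ is the total weight of the models that contain component $j$.

Let $\bar t=(\bar t_2,\dots,\bar t_p)$ be the nonincreasing PAVA fit to $(\theta_2^2,\dots,\theta_p^2)$, so that each entry is the average over its block. A basic property of this fit is

$$
\sum_{j>m}\bar t_j\le\Lambda_m(\theta), \tag{2}
$$

with equality at $m=1$ and at the right endpoint of every block. Hence, for every $u>0$,

$$
\sum_{j\ge2}\min(\bar t_j,u)=\min_{1\le m\le p}\{u(m-1)+\Lambda_m(\theta)\}. \tag{3}
$$

Indeed, (2) shows that the left side is at most the right side, and equality holds at $m=1+\#\{j:\bar t_j>u\}$.

Define

$$
h(t)=\frac{t}{1+t},\qquad g(t)=\min(t,1)-h(t)=\frac{\min(t,1)^2}{1+t}\in[0,1/2].
$$

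Propositions 1 and 2 of G. Cui and Yang (2026), the first of which specializes a result of Peng (2024), state that

$$
R_{\rm MS}(\theta)=1+\sum_{j\ge2}\min(\bar t_j,1),\qquad R_{\rm MA}(\theta)=1+\sum_{j\ge2}h(\bar t_j). \tag{4}
$$

Thus $g(\bar t_j)$ is the gain on component $j$. The total gain is $\Delta=\sum_{j\ge2}g(\bar t_j)$, and the relative gain is $G=\Delta/R_{\rm MS}\le1/2$.

We now free the selector from the nested list. A *model* is an affine subspace of $\mathbb R^n$, that is, a linear model with a known offset. Its least squares fit is the orthogonal projection of $Y$ onto it. A *selection procedure* consists of a list of models, fixed before $Y$ is observed, and a measurable, possibly randomized, rule for choosing one of them. Its output is the fit of the chosen model. For a class $\Theta$ of signals, let

$$
\mathcal R_M(\Theta)=\inf\ \sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2, \tag{5}
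$$

where the infimum is over all selection procedures with at most $M$ models. Both the list and the rule may be tailored to $\Theta$.

A class is needed in (5), because a list tailored to one signal could contain that signal. For a reference signal $\theta^0$, we take

$$
\Theta(\theta^0)=\{\theta:\ \Lambda_m(\theta)\le\Lambda_m(\theta^0)\text{ for } m=1,\dots,p\}.
$$

These are the signals at which every nested model performs at least as well as it does at $\theta^0$. We call any nonempty union of such sets an *approximation class*.

**Remark 1 (The two oracles on $\Theta(\theta^0)$).** Summation by parts shows that the risk of any fixed weight vector is nondecreasing in each $\Lambda_m$. The oracle model and the oracle weights for $\theta^0$ therefore have maximal risks exactly $R_{\rm MS}(\theta^0)$ and $R_{\rm MA}(\theta^0)$ over $\Theta(\theta^0)$. Comparing $\mathcal R_M(\Theta(\theta^0))$ with $R_{\rm MA}(\theta^0)$ gives selection and averaging the same prior information.

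## 3 Improvability over all selection procedures

### 3.1 Main results

For a finite vector $t$ with nonnegative entries and a real number $M\ge1$, define

$$
D_M(t)=\min\Big\{\sum_jg(t_j)e^{-2r_j}:\ r_j\ge0,\ \sum_jr_j\le\log M\Big\},\qquad F_M(t)=\sum_jh(t_j)+D_M(t). \tag{6}
$$

The quantity $D_M(t)$ is the distortion–rate function, at rate $\log M$, of independent Gaussian variables with variances $g(t_j)$. If $t\ne0$, it is computed by reverse water-filling (Cover and Thomas, 2006, Chapter 10):

$$
D_M(t)=\sum_j\min\{g(t_j),\nu\},\quad\text{where } \nu\in(0,1/2] \text{ satisfies }\ \frac12\sum_j\log_+\frac{g(t_j)}{\nu}=\log M. \tag{7}
$$

Finally, put

$$
R_M(\theta)=1+F_M(\bar t)=R_{\rm MA}(\theta)+D_M(\bar t).
$$

Then $R_1=R_{\rm MS}$, and $R_M$ decreases to $R_{\rm MA}$ as $M\to\infty$.

**Theorem 1.** *Assume model (1).*

*(i) If $R_{\rm MS}(\theta_n^0)\to\infty$, then for every sequence of integers $M_n\ge1$,*

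$$
\mathcal R_{M_n}\big(\Theta(\theta^0_n)\big)=\{1+o(1)\}\,R_{M_n}(\theta^0_n).
$$

*(ii) If $\Theta_n$ are approximation classes with $\sup_{\Theta_n}R_{\rm MS}\to\infty$, and $M_n\to\infty$, then*

$$
\mathcal R_{M_n}(\Theta_n)=\{1+o(1)\}\sup_{\theta\in\Theta_n}R_{M_n}(\theta).
$$

Theorem 1 requires no ordering or decay of the coefficients, and no relation between $p$ and the oracle risk. The formula treats $\log M$ as a budget. Spending $r_j$ on component $j$ recovers the fraction $1-e^{-2r_j}$ of its gain, and no arrangement of subspaces does better. The budget goes first to the components nearest the noise level, where $g$ is largest.

### 3.2 List size and the relative gain

Write $s=R_{\rm MS}(\theta^0)$. When $\Delta>0$ and $M>1$, the unrecovered gain satisfies

$$
\Delta\,M^{-1/\Delta}\ \le\ D_M(\bar t)\ \le\ \frac{s^2}{e\log M}. \tag{8}
$$

These bounds place the transition between the two oracles at $\log M\asymp s$.

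**Corollary 1.** *Under the conditions of Theorem 1(i), let $s_n$ and $G_n$ be the oracle MS risk and the relative gain at $\theta_n^0$. Write $\mathcal R_n=\mathcal R_{M_n}(\Theta(\theta_n^0))$.*

*(i) If $\log M_n=o(s_n)$, then $\mathcal R_n/R_{\rm MS}(\theta_n^0)\to1$.*

*(ii) If $\log M_n/s_n\to\infty$, then $\mathcal R_n/R_{\rm MA}(\theta_n^0)\to1$.*

*(iii) If $\liminf G_n>0$, the conditions in (i) and (ii) are also necessary for their conclusions.*

*(iv) If $\log M_n=O(s_n)$, then $\liminf\mathcal R_n/R_{\rm MA}(\theta_n^0)>1$ if and only if $\liminf G_n>0$.*

By Theorem 2 of G. Cui and Yang (2026), $\liminf G_n>0$ holds exactly when, for some fixed $c>1$, the components with $1/c\le\bar t_j\le c$ carry a nonvanishing share of $s_n$. That criterion was derived within one nested list. Part (iv) shows that it also governs the comparison with all lists of size $e^{O(s_n)}$. For subexponential lists, part (i) shows that even the numerical value of the gain is asymptotically unchanged.

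### 3.3 Sobolev ellipsoids

Fix $\beta,L>0$, and let

$$
\mathcal E_n=\Big\{\theta:\sum_{j=2}^pj^{2\beta}\theta_j^2\le nL\Big\},\qquad N_n=\{(2\beta+1)nL\}^{1/(2\beta+1)}.
$$

Suppose that $p/N_n\to\infty$. By the theorem of Pinsker (1980), the minimax risk over all estimators is asymptotic to

$$
R_n^*=N_n\{\beta/(\beta+1)\}^{2\beta/(2\beta+1)}.
$$

It is attained by fixed nonincreasing shrinkage factors, and hence by an average of the nested models.

**Corollary 2.** *Suppose that $p/N_n\to\infty$ and $M_n\to\infty$.*

*(i) If $\log M_n=o(N_n)$, then $\mathcal R_{M_n}(\mathcal E_n)/R_n^*\to(1+1/\beta)^{2\beta/(2\beta+1)}$.*

*(ii) $\mathcal R_{M_n}(\mathcal E_n)/R_n^*\to1$ if and only if $\log M_n/N_n\to\infty$.*

On the original scale, these risks are proportional to $n^{-2\beta/(2\beta+1)}$. Part (i) therefore says that the best selection procedure needs $1+1/\beta$ times the sample size of averaging. This is 50% more data for $\beta=2$ and twice as much for $\beta=1$. The bound applies to every list of polynomial size, whatever its bases and its selection criterion.

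**Remark 2 (Relation to quantized estimation).** For zero-dimensional models, Zhu and Lafferty (2018) obtain water-filling with $t^2/(1+t)$ in place of $g(t)$. Their result essentially contains the sufficiency statement in Corollary 2(ii). In their problem, $\log M_n=o(N_n)$ destroys the rate of convergence. Here, fitted parameters preserve the rate and only the MA gain is lost. Corollary 2 shows that these parameters do not lower the order of $\log M_n$ needed for Pinsker's constant.

## 4 Lower bounds for Gaussian signals

### 4.1 A finite-sample bound

In this section the signal is random and independent of $Z$.

**Theorem 2.** *Let $Y=\theta+Z$, where $\theta$ is Gaussian with any mean and covariance $\operatorname{diag}(t_1,\dots,t_n)$. Every selection procedure with at most $M$ models satisfies*

$$
\mathbb E\|\hat\theta-\theta\|^2\ge F_M(t).
$$

*Moreover, for all $x>0$ and $0<\eta<1$,*

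$$
\Pr\{\|\hat\theta-\theta\|^2<(1-2\eta)F_M(t)-4x/\eta\}\le3e^{-x}. \tag{9}
$$

If $\theta$ is centered, $t$ is nonincreasing and $t_j=0$ for $j>p$, a fixed average of the nested models has expected loss at most $1+\sum_jh(t_j)$. Selection therefore pays at least $D_M(t)-1$ more. Inequality (9) shows that its larger loss is typical and does not come from rare signals.

**Example 1 (Signals at the noise level).** Let $q$ of the variances equal one and the others zero. Then $F_M(t)=(q/2)(1+M^{-2/q})$. For $q=40$, the equally weighted average of the empty model and the model with these 40 components has expected loss 20. A selection procedure needs at least $2^{20}$ models to reach 30, and at least $10^{20}$ models to reach 22.

The difficulty in Theorem 2 is that the projections in the list need not commute with the signal covariance. An oblique model could conceivably concentrate its discrepancy from the posterior mean in a few directions, where a small budget would correct it. The next lemma rules this out.

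**Lemma 1.** *Let $P$ be an orthogonal projection and $\Gamma=\operatorname{diag}(\gamma_j)$ with $0\le\gamma_j\le1$. For every index set $J$,*

$$
\det\big[\{(P-\Gamma)^2\}_{JJ}\big]\ge\prod_{j\in J}\min(\gamma_j,1-\gamma_j)^2.
$$

Thus one model, which keeps the coordinates with $\gamma_j>1/2$, minimizes all the principal minors simultaneously.

### 4.2 Trees and all-subset lists

Some standard lists are too long for Theorem 2 to be informative. For two kinds of them, a fixed fraction of the gain still remains.

**Proposition 1.** *In Theorem 2, let $\theta$ be centered. Put $s_t=1+\sum_j\min(t_j,1)$ and $\Delta_t=\sum_jg(t_j)$.*

*(i) Suppose that $\Delta_t\ge G_0s_t$ with $G_0>0$, and that the list has at most $e^{\kappa(k+1)}$ models of dimension $k$ for every $k\ge0$, where $\kappa\ge0$. Then, for a constant $c>0$ depending only on $\kappa$ and $G_0$, every selection rule satisfies*

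$$
\mathbb E\|\hat\theta-\theta\|^2\ge\sum_jh(t_j)+c\,s_t.
$$

*(ii) Suppose that the list consists of the spans of all subsets of a family of vectors whose Gram matrix has condition number at most $\kappa$. Then every selection rule satisfies*

$$
\mathbb E\|\hat\theta-\theta\|^2\ge\sum_jh(t_j)+\frac{\Delta_t}{27\kappa}.
$$

Part (i) covers all prunings of a fixed binary tree, since at most $4^k$ of them have $k$ leaves. Part (ii), with $\kappa=1$, covers every rule that keeps or discards coefficients in a fixed orthonormal basis. The constants in Proposition 1 are not claimed to be sharp.

## 5 A list that attains the bound

The construction makes selection imitate averaging one block at a time. For $y\in\mathbb R^d$, let

$$
\mathsf A(y)=(1-d/\|y\|^2)_+\,y,\qquad \mathsf S(y)=\mathbf 1\{\|y\|^2>2d\}\,y.
$$

These are the Mallows average and the Mallows selection between the models $\{0\}$ and $\mathbb R^d$.

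**Lemma 2.** *Fix $r\ge0$ and $0<\eta<1/2$. For all large $d$ there are a list $\mathcal L(d,r)$ of at most $e^{d(r+\eta)}$ models in $\mathbb R^d$ and a randomized selection rule with the following property. For every $y$, the selected fit is within distance $\sqrt{\eta d}$ of a random vector $V$ such that*

$$
\mathbb E\|V-\vartheta\|^2=(1-e^{-2r})\|\mathsf A(y)-\vartheta\|^2+e^{-2r}\|\mathsf S(y)-\vartheta\|^2\quad\text{for all }\vartheta\in\mathbb R^d. \tag{10}
$$

*The expectation is over the randomization only. For $r=0$, the list consists of $\{0\}$ and $\mathbb R^d$.*

The list uses single points to restore part of a block that selection would discard. It uses hyperplanes to shrink a block that selection would retain. The directions are drawn from a covering of the sphere by the unbiased quantization device of Gandikota, Kane, Maity and Mazumdar (2019). We allocate the budget across blocks from the data, as Zhu and Lafferty (2018) do for quantizers, and obtain an oracle inequality.

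**Theorem 3.** *Assume model (1). For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For all $n$, $p$, $s\ge C_\varepsilon$ and $M\ge C_\varepsilon$, there are a list of at most $M$ models and a deterministic selection rule such that*

$$
\mathbb E\|\hat\theta-\theta\|^2\le R_M(\theta)+\varepsilon s\qquad\text{whenever } R_{\rm MS}(\theta)\le s.
$$

Allowing offsets strengthens our lower bounds, but the construction above also uses them. They can be absorbed into the first regressor when its coefficient is large. This is the case, for example, when the first column is an intercept and the mean response stays away from zero.

**Proposition 2 (Models without offsets).** *In Theorem 1(ii), suppose also that $\sup_{\Theta_n}R_{\rm MS}=o(n)$. Fix $0<a<b$, and restrict $\Theta_n$ to the signals with $a\sqrt n\le|\theta_1|\le b\sqrt n$. Then the formula of Theorem 1(ii) remains valid when all models are required to be linear subspaces.*

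## 6 Conclusion

For Gaussian regression over the classes $\Theta(\theta^0)$ with diverging oracle risk, the nested MS and MA oracles are the two endpoints of one curve, the minimax risk of selection as a function of list size. The curve is determined by the componentwise gains through reverse water-filling. A substantial oracle gain therefore cannot be removed by a better criterion or by any list of size $e^{O(s)}$.

Two questions remain. First, the rule in Theorem 3 is not a penalized least squares criterion. Our lower bounds apply to such criteria, but we have not determined their best constant when $\log M\asymp s$. Second, approximation classes describe signals through an ordering. Sparse classes with unknown support are not of this form, and the corresponding curve for them requires a separate analysis.

## Appendix: Proofs

### A.1 Properties of $F_M$

Define

$$
f(t,r)=h(t)+g(t)e^{-2r}=(1-e^{-2r})h(t)+e^{-2r}\min(t,1),\qquad \psi_\nu(t)=\min_{r\ge0}\{f(t,r)+2\nu r\}.
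$$

**Lemma 3.** *(i) Formula (7) holds, and*

$$
F_M(t)=\sup_{0<\nu\le1/2}\Big\{\sum_j\psi_\nu(t_j)-2\nu\log M\Big\}. \tag{11}
$$

*In particular, $F_M(t)$ is convex, nonincreasing and 1-Lipschitz as a function of $\log M$.*

*(ii) There is a probability measure $\omega_\nu$ on $(0,\infty)$ with mean one such that $\psi_\nu(t)=\int\min(t,u)\,\omega_\nu(du)$. It satisfies $\omega_\nu((0,a])\le4a$ for all $a>0$.*

*(iii) If $\theta\in\Theta(\theta^0)$, then $R_M(\theta)\le R_M(\theta^0)$.*

*Proof.* (i) The case $t=0$ is trivial. For every feasible $(r_j)$ and every $\nu>0$,

$$
\sum_jf(t_j,r_j)\ge\sum_j\psi_\nu(t_j)-2\nu\log M.
$$

The minimum defining $\psi_\nu(t_j)$ is attained at $r_j=\frac12\log_+\{g(t_j)/\nu\}$. By continuity, these values sum to $\log M$ for some $0<\nu\le\max_jg(t_j)\le1/2$. For that $\nu$, equality holds in the display, which proves (7) and (11).

(ii) As an infimum of concave nondecreasing functions, $\psi_\nu$ is concave and nondecreasing. Also $h(t)\le\psi_\nu(t)\le\min(t,1)$. Hence $\psi_\nu(0)=0$, $\psi_\nu'(0+)=1$ and $\psi_\nu(\infty)=1$. Let $\omega_\nu((t,\infty))$ be the right derivative of $\psi_\nu$ at $t$. This gives the representation and the mean. Finally,

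$$
a\,\omega_\nu((0,a])\le\int(2a-u)_+\,\omega_\nu(du)=2a-\psi_\nu(2a)\le2a-h(2a)\le4a^2.
$$

(iii) By (ii) and (3), $\sum_j\psi_\nu(\bar t_j)$ is nondecreasing in each $\Lambda_m$. Now apply (11). ∎

### A.2 Proof of Lemma 1

We first show that if $K$ is a square matrix with operator norm at most one, and $X=\operatorname{diag}(x_j)$ with $|x_j|<1$, then

$$
\det(I-KX)\ge\prod_j(1-|x_j|). \tag{12}
$$

This is a standard Schur complement induction. The one-dimensional case is clear. In general, split off the first coordinate and write $X=\operatorname{diag}(x_1,X')$. Then

$$
\det(I-KX)=(1-K_{11}x_1)\det(I-K'X'),\qquad K'=K_{22}+\frac{x_1K_{21}K_{12}}{1-K_{11}x_1}.
$$

For a vector $v$, put $z=K_{12}v/(1-K_{11}x_1)$. The matrix $K$ maps $(x_1z,v)$ to $(z,K'v)$, so $z^2+\|K'v\|^2\le x_1^2z^2+\|v\|^2$. Thus $K'$ also has norm at most one. Since $1-K_{11}x_1\ge1-|x_1|$, (12) follows by induction.

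Now let $U=2P-I$ and $X=2\Gamma-I$. We may assume $0<\gamma_j<1$ for $j\in J$, since otherwise the claimed bound is zero. The matrix $U$ is symmetric and orthogonal, so

$$
4(P-\Gamma)^2=(U-X)^2=(I-UX)^{\mathsf T}(I-UX).
$$

By the Cauchy–Binet formula, the principal minor of this matrix indexed by $J$ is at least $\det(I-U_{JJ}X_{JJ})^2$. Apply (12) with $K=U_{JJ}$, and note that $1-|2\gamma_j-1|=2\min(\gamma_j,1-\gamma_j)$. ∎

### A.3 Proof of Theorem 2

After translating the signal and all the models, we may assume that $\theta$ is centered. We may also assume $t\neq0$. Put

$$
\Sigma=\operatorname{diag}(1+t_j),\qquad\gamma_j=h(t_j),\qquad\Gamma=\operatorname{diag}(\gamma_j),\qquad g_j=g(t_j)=(1+t_j)\min(\gamma_j,1-\gamma_j)^2.
$$

Then $\xi=\Sigma^{-1/2}Y$ is standard normal, and $W=\theta-\Gamma Y\sim N(0,\Gamma)$ is independent of $Y$. The fit of model $m$ has the form $P_mY+c_m$, where $P_m$ is an orthogonal projection. Let

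$$
T=\min_m\|(P_m-\Gamma)Y+c_m\|^2.
$$

The vector $v=\hat\theta-\Gamma Y$ is independent of $W$ and satisfies $\|v\|^2\ge T$. Therefore

$$
\mathbb E\|\hat\theta-\theta\|^2=\mathbb E\|W\|^2+\mathbb E\|v\|^2\ge\sum_jh(t_j)+\mathbb ET. \tag{13}
$$

Take $\nu$ from (7), and set $H=\sum_j\min(g_j,\nu)\xi_j^2$, so that $\mathbb EH=D_M(t)$. We claim that

$$
\mathbb E\exp\{(H-T)/(2\nu)\}\le1. \tag{14}
$$

This inequality plays the role of the tilted-information bound in lossy compression (Kostina and Verdú, 2012).

Fix one model $(P,c)$, and put $\ell_j=1-\min(g_j/\nu,1)\ge0$. Then

$$
\mathbb E\exp\Big\{\frac{H-\|(P-\Gamma)Y+c\|^2}{2\nu}\Big\}=(2\pi)^{-n/2}\int e^{-Q(z)/2}\,dz,
$$

where $Q(z)=\sum_j\ell_jz_j^2+\nu^{-1}\|(P-\Gamma)\Sigma^{1/2}z+c\|^2\ge0$. The quadratic part of $Q$ has matrix

$$
B=\operatorname{diag}(\ell_j)+C,\qquad C=\nu^{-1}\Sigma^{1/2}(P-\Gamma)^2\Sigma^{1/2}.
$$

Lemma 1 gives $\det C_{JJ}\ge\prod_{j\in J}(g_j/\nu)$ for every $J$. Expanding in principal minors,

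$$
\det B=\sum_J\det C_{JJ}\prod_{j\notin J}\ell_j\ \ge\ \prod_j(\ell_j+g_j/\nu)=\prod_j\max(1,g_j/\nu)=M^2.
$$

Thus $B$ is positive definite, and the expectation equals $e^{-\min Q/2}(\det B)^{-1/2}\le1/M$. Summing over the models proves (14).

Jensen's inequality now gives $\mathbb ET\ge D_M(t)$, and the first assertion follows from (13).

For (9), write $F=F_M(t)$. Each of the following three events has probability at least $1-e^{-x}$.

1. $T\ge H-x$. This follows from (14), Markov's inequality and $2\nu\le1$.
2. $H+\|W\|^2\ge F-2\sqrt{Fx}$. The left side is a sum of independent $\chi_1^2$ variables with weights $a_i\in[0,1]$ and $\sum_ia_i=F$. By Lemma 1 of Laurent and Massart (2000), such a sum falls below its mean by more than $2(x\sum_ia_i^2)^{1/2}$ with probability at most $e^{-x}$.
3. $\langle v,W\rangle\le\|v\|\sqrt{2x}$. Given $v$, the left side is centered normal with variance at most $\|v\|^2$.

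On their intersection,

$$
\|v-W\|^2\ge(1-\eta)(T+\|W\|^2)-\frac{2x}{\eta}\ge(1-\eta)(F-2\sqrt{Fx}-x)-\frac{2x}\eta\ge(1-2\eta)F-\frac{4x}\eta,
$$

where the last step uses $2\sqrt{Fx}\le\eta F+x/\eta$. ∎

### A.4 Proof of Proposition 1

We keep the notation of Section A.3. By (13), it suffices to bound $\mathbb ET$ from below.

(i) Let $\delta=G_0^2/4$ and $J=\{j:g_j\ge\delta\}$. Since $\sum_j\sqrt{g_j}\le s_t$, the indices outside $J$ contribute at most $G_0s_t/2$ to $\Delta_t$. As $g_j\le1/2$, it follows that $|J|\ge G_0s_t$. For $j\in J$ we have $\min(\gamma_j,1-\gamma_j)\ge g_j\ge\delta$.

Let $P$ be a projection of rank $k$, and put $A=P-\Gamma$. If $z$ is supported on $J$, then

$$
\|Az\|\ge\|(P-I/2)z\|-\|(\Gamma-I/2)z\|\ge\delta\|z\|.
$$

If $z$ lies in the range of $P$ and vanishes at the at most $s_t$ coordinates with $t_j>1$, then $\|Az\|\ge\|z\|/2\ge\delta\|z\|$. Hence the number of singular values of $A$ that are at least $\delta$ is no less than

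$$
\max(G_0s_t,\,k-s_t)\ge c_0(k+s_t),\qquad c_0=G_0/(2+G_0).
$$

Choose $\lambda>0$ with $(c_0/2)\log(1+\delta^2/\lambda)=\kappa+2$. A Gaussian integral and $\Sigma\succeq I$ give, for every offset $c$,

$$
\mathbb Ee^{-\|AY+c\|^2/(2\lambda)}\le\det(I+A\Sigma A/\lambda)^{-1/2}\le\det(I+A^2/\lambda)^{-1/2}\le e^{-(\kappa+2)(k+s_t)}.
$$

Summing over the list and using $s_t\ge1$, we obtain $\mathbb Ee^{-T/(2\lambda)}\le\sum_{k\ge0}e^{-2(k+s_t)}\le e^{-s_t}$. Jensen's inequality gives $\mathbb ET\ge2\lambda s_t$.

(ii) Let $x_1,\dots,x_q$ be the vectors, and let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of their Gram matrix. Write $\Gamma Y=\sum_jb_jx_j+z_\perp$, with $z_\perp$ orthogonal to every $x_j$. Define

$$
A_j=\lambda_+^{-1/2}x_j^{\mathsf T}(Y-\Gamma Y),\qquad B_j=\lambda_-^{1/2}b_j,\qquad T_S=\|z_\perp\|^2+\sum_{j\in S}A_j^2+\sum_{j\notin S}B_j^2.
$$

For the projection $P_S$ onto the span of $\{x_j:j\in S\}$,

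$$
\|P_SY-\Gamma Y\|^2=\|P_S(Y-\Gamma Y)\|^2+\|(I-P_S)\Gamma Y\|^2.
$$

The first term lies between $\sum_{j\in S}A_j^2$ and $\kappa$ times that sum. The second term minus $\|z_\perp\|^2$ lies between $\sum_{j\notin S}B_j^2$ and $\kappa$ times that sum. Therefore

$$
T_S\le\|P_SY-\Gamma Y\|^2\le\kappa T_S.
$$

The case $M=1$ of Section A.3 then yields $\mathbb ET_S\ge\Delta_t/\kappa$ for every $S$.

The variables $A_j$ and $B_j$ are centered normal, and a standard normal variable lies in $[-1/4,1/4]$ with probability less than $0.2$. A union bound gives

$$
\mathbb E\min(A_j^2,B_j^2)\ge\frac{0.6}{16}\min(\mathbb EA_j^2,\mathbb EB_j^2).
$$

The minimum of $T_S$ separates over coordinates, so $\mathbb ET\ge\mathbb E\min_ST_S\ge\frac1{27}\min_S\mathbb ET_S\ge\Delta_t/(27\kappa)$. ∎

### A.5 Proof of Lemma 2

For $r=0$, take $V=\mathsf S(y)$. For $r>0$, put $\rho=(1-e^{-2r})^{1/2}$.

We use the covering theorem of Wyner (1967): for fixed $0<\varphi<\pi/2$, the unit sphere of $\mathbb R^d$ can be covered by $\exp\{-d\log\sin\varphi+o(d)\}$ caps of angular radius $\varphi$. Take $\cos\varphi=\rho$. For large $d$, we obtain a set $\mathcal C$ of at most $e^{d(r+\eta/2)}$ unit vectors such that $\max_{u\in\mathcal C}\langle u,z\rangle\ge\rho\|z\|$ for all $z$. By separation, the convex hull of $\mathcal C$ contains the ball of radius $\rho$.

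Let $w=\mathsf A(y)-\mathsf S(y)$. Direct calculation gives $\|w\|^2\le d/2$. Draw $u\in\mathcal C$ with $\mathbb Eu=\rho w/\|w\|$, interpreted as zero if $w=0$. To make the choice measurable, use the probability vector of least norm with this mean. Set

$$
V=\mathsf S(y)+\rho\|w\|u.
$$

Then

$$
\mathbb E\|V-\vartheta\|^2=\|\mathsf S(y)-\vartheta\|^2+2\rho^2\langle\mathsf S(y)-\vartheta,w\rangle+\rho^2\|w\|^2,
$$

which is (10). It remains to realize $V$ as a least squares fit.

- If $\|y\|^2\le2d$, then $V$ is the fit of the one-point model $\{bu\}$ with $b=\rho\|w\|$.
- If $2d<\|y\|^2\le d/\eta$, then $V$ is the fit of the hyperplane $\{z:\langle z,u\rangle=b\}$ with $b=\langle y,u\rangle+\rho\|w\|$.
- If $\|y\|^2>d/\eta$, select $\mathbb R^d$. Its fit is $y$, and $\|V-y\|\le\|w\|=d/\|y\|\le\sqrt{\eta d}$.

In the first two cases, $|b|\le2\sqrt{d/\eta}$. Rounding $b$ to an integer moves the fit by at most $1/2$. The resulting list has $O(\sqrt d)\,|\mathcal C|$ members, which is at most $e^{d(r+\eta)}$ for large $d$. ∎

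### A.6 Proof of Theorem 3

It suffices to prove the bound with $C\sqrt\varepsilon\,s$ in place of $\varepsilon s$, for an absolute constant $C$ and fixed $0<\varepsilon<1/4$. All $o(s)$ terms below are uniform in $n$, $p$, $M$ and $\theta$. Put

$$
\eta=\varepsilon^2,\quad d=\lceil\varepsilon s\rceil,\quad K=\min\{\lceil1/\eta\rceil,\lfloor(p-1)/d\rfloor\},\quad N=\min\{p,\,1+(K+1)d\}.
$$

For large $s$, we have $d\le2\varepsilon s$ and $Kd\eta\le4\varepsilon s$. If $N<p$, then $K=\lceil1/\eta\rceil$ and $N>s/\varepsilon$.

Divide the coordinates $2,\dots,1+Kd$ into consecutive blocks $B_1,\dots,B_K$ of size $d$. Every model in our list fits coordinate 1 and coordinates $2+Kd,\dots,N$ freely, and sets the coordinates after $N$ to zero. The coordinates outside the blocks thus contribute at most $1+d+\Lambda_N$ to the risk.

*Step 1: passing to blocks.* Let $\tau_k=\|\theta_{B_k}\|^2/d$, and let $\tau$ be the vector in which each $\tau_k$ is repeated $d$ times. We show that

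$$
F_M(\tau)+\Lambda_N\le F_M(\bar t)+d+4\varepsilon s. \tag{15}
$$

For $u>0$, denote the two sides of (3) by $\Phi(u)$, and let $m$ attain the minimum there. Put

$$
\Phi^B(u)=d\sum_k\min(\tau_k,u)+\Lambda_N.
$$

Suppose that $m\le N$. Bound $\min(\tau_k,u)$ by $u$ on the blocks that meet $\{2,\dots,m\}$, and by $\tau_k$ on the others. This gives $\Phi^B(u)\le\Phi(u)+ud$.

Suppose that $m>N$. Then $N>s/\varepsilon$ and $us/\varepsilon<\Phi(u)\le\max(u,1)s$, which forces $u<\varepsilon$. The oracle MS cutoff is at most $s\le N$, so $\Lambda_N\le s$. Hence $\Phi^B(u)\le u(N-1)+s\le\Phi(u)+s$.

In both cases, $\Phi^B(u)\le\Phi(u)+ud+s\mathbf 1\{u\le\varepsilon\}$. Integrating against $\omega_\nu$ and using Lemma 3(ii) and (11) proves (15).

*Step 2: the list.* Define

$$
\mathcal G=\{0,\eta,2\eta,\dots,\lceil\eta^{-2}\rceil\eta\},\qquad\ell=(\log M-2Kd\eta)_+,\qquad\mathcal A=\Big\{r\in\mathcal G^K:d\sum_kr_k\le\ell\Big\}.
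$$

For each $r\in\mathcal A$, include all products of one model from each $\mathcal L(d,r_k)$. If $\ell=0$, the list has $2^K$ members, which is at most $M$ once $C_\varepsilon\ge2^{\lceil1/\eta\rceil}$. If $\ell>0$, it has at most $|\mathcal G|^Ke^{\ell+Kd\eta}$ members, which is at most $M$ once $|\mathcal G|\le e^{d\eta}$.

Lowering the budget from $\log M$ to $\ell$ increases $F_M(\tau)$ by at most $2Kd\eta$, by Lemma 3(i). The optimal allocation is constant on blocks. Replacing each entry by the largest point of $\mathcal G$ not exceeding it costs at most $\eta$ per coordinate, because $|\partial f/\partial r|\le1$ and $e^{-2/\eta}\le\eta$. Therefore

$$
\min_{r\in\mathcal A}d\sum_kf(\tau_k,r_k)\le F_M(\tau)+3Kd\eta. \tag{16}
$$

*Step 3: estimating the block strengths.* Let $\hat\tau_k=(\|Y_{B_k}\|^2/d-1)_+$. We claim that, as $d\to\infty$, each of

$$
\frac{\|\mathsf A(Y_{B_k})-\theta_{B_k}\|^2}{d}-h(\tau_k),\qquad \frac{\|\mathsf S(Y_{B_k})-\theta_{B_k}\|^2}{d}-\min(\tau_k,1),\qquad \sup_{r\ge0}|f(\hat\tau_k,r)-f(\tau_k,r)|
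$$

tends to zero in $L^1$, uniformly in $\theta$.

Both $\mathsf A(y)$ and $\mathsf S(y)$ lie within $\sqrt{2d}$ of $y$. The normalized losses are therefore at most $2\|Z_{B_k}\|^2/d+4$, and are uniformly integrable. So it suffices to prove convergence in probability along sequences with $\tau_k\to\tau_\infty\in[0,\infty]$. Note that $\mathsf A(Y_{B_k})=h(\hat\tau_k)Y_{B_k}$ and $\mathsf S(Y_{B_k})=\mathbf 1\{\hat\tau_k>1\}Y_{B_k}$.

If $\tau_\infty<\infty$, then $\|Z_{B_k}\|^2/d\to1$ and $\langle Z_{B_k},\theta_{B_k}\rangle/d\to0$. Hence $\hat\tau_k\to\tau_\infty$ and

$$
d^{-1}\|aY_{B_k}-\theta_{B_k}\|^2\to(1-a)^2\tau_\infty+a^2\quad\text{uniformly in } a\in[0,1].
$$

The claim follows, including at $\tau_\infty=1$, where $a=0$ and $a=1$ give the same limit.

If $\tau_\infty=\infty$, then $\hat\tau_k\to\infty$, and both estimators are within $o_p(\sqrt d)$ of $Y_{B_k}$. The normalized losses and the values of $f$ all tend to one, which proves the claim.

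*Step 4: the rule.* Choose $\hat r\in\mathcal A$ to minimize $\sum_kf(\hat\tau_k,r_k)$. On block $k$, apply the rule of Lemma 2 with $r=\hat r_k$, and let $V_k$ be the associated random vector. By (10) and Step 3,

$$
\mathbb E\sum_k\|V_k-\theta_{B_k}\|^2=d\,\mathbb E\sum_kf(\tau_k,\hat r_k)+o(s)\le\min_{r\in\mathcal A}d\sum_kf(\tau_k,r_k)+o(s).
$$

By (15) and (16), the estimator that uses $V_k$ on each block has risk at most

$$
R_M(\theta)+2d+4\varepsilon s+3Kd\eta+o(s)\le R_M(\theta)+20\varepsilon s+o(s).
$$

The selected least squares fit is within $\sqrt{Kd\eta}\le2\sqrt{\varepsilon s}$ of this estimator. Since $R_M(\theta)\le s$, Minkowski's inequality bounds its risk by $R_M(\theta)+C\sqrt\varepsilon\,s$.

*Step 5: removing the randomization.* The selected model is a function of $(Y_j)_{j\ge2}$ and one independent uniform variable. Replace that variable by the fractional part of $Y_1/\varepsilon$, which is also independent of $(Y_j)_{j\ge2}$. Its density is a Riemann sum of the standard normal density with mesh $\varepsilon$. By unimodality, this sum is at most $1+\varepsilon$ for every $\theta_1$. The risk in coordinate 1 is unchanged, and the remaining risk grows by at most the factor $1+\varepsilon$. ∎

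### A.7 Proof of Theorem 1

Let $\Theta$ be an approximation class, and put $s=\sup_\Theta R_{\rm MS}$. By (4), $\sup_\Theta R_M\ge s/2$. It therefore suffices to prove the assertions up to an additive error $o(s)$. For $\Theta=\Theta(\theta^0)$, Lemma 3(iii) gives $\sup_\Theta R_M=R_M(\theta^0)$ for every $M\ge1$.

*Upper bound.* Fix $\varepsilon>0$. Theorem 3 applies whenever $M\ge C_\varepsilon$. In part (i), if $M<C_\varepsilon$, use the single oracle model for $\theta^0$. By Remark 1 and Lemma 3(i), its maximal risk is $R_1(\theta^0)\le R_M(\theta^0)+\log C_\varepsilon$.

*Lower bound.* Fix $\theta^0\in\Theta$, let $\bar t$ be its PAVA fit, and set $\bar t_j=0$ for $j>p$. Fix $0<\varepsilon<1/4$, and let $\zeta_2,\zeta_3,\dots$ be independent standard normal variables. By the strong law of large numbers, there is an integer $k\ge0$, depending only on $\varepsilon$, such that the event

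$$
\Omega=\Big\{\Big|\sum_{j=2}^i(\zeta_j^2-1)\Big|\le\frac{\varepsilon i+k}{2}\ \text{ for all } i\ge2\Big\}
$$

has probability at least $1-\varepsilon$. For $j\ge2$, define

$$
\pi(j)=\lceil(1+\varepsilon)j\rceil+k,\qquad t_j=\bar t_{\pi(j)},\qquad\theta_j=\sqrt{t_j}\,\zeta_j.
$$

Let $\theta_1$ be any fixed number, and put $t_1=0$.

We first show that $\theta\in\Theta(\theta^0)$ on $\Omega$. For $u>0$, let $i(u)$ be the largest $j\ge2$ with $t_j>u$, or 1 if there is none. On $\Omega$, if $i=i(u)>m\ge1$, then

$$
\sum_{j=m+1}^{i}\zeta_j^2\le i-m+\varepsilon i+k\le\pi(i)-m\le\#\{j>m:\bar t_j>u\}.
$$

Integrating over $u$ and using (2) gives $\Lambda_m(\theta)\le\sum_{j>m}\bar t_j\le\Lambda_m(\theta^0)$ for every $m$.

Next we compare $F_M(t)$ with $F_M(\bar t)$. Let $\bar q(u)=\#\{j\ge2:\bar t_j>u\}$ and $q(u)=i(u)-1\le\bar q(u)$. Maximality of $i(u)$ gives $\pi(q(u)+2)>\bar q(u)+1$. Hence $\bar q(u)-q(u)\le\varepsilon\bar q(u)+k+3$, and

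$$
\sum_j\psi_\nu(\bar t_j)-\sum_j\psi_\nu(t_j)=\int_0^\infty\{\bar q(u)-q(u)\}\psi_\nu'(u)\,du\le\varepsilon s+k+3.
$$

By (11), $F_M(t)\ge F_M(\bar t)-\varepsilon s-k-3$.

Apply (9) with $\eta=\varepsilon$ and $x=\log(3/\varepsilon)$. With probability at least $1-2\varepsilon$, the signal belongs to $\Theta$ and the loss is at least $(1-2\varepsilon)F_M(t)-4x/\varepsilon$. Every procedure with at most $M$ models therefore has maximal risk over $\Theta$ at least

$$
\mathbb E\big[\mathbf 1_\Omega\|\hat\theta-\theta\|^2\big]\ge(1-2\varepsilon)^2F_M(t)-4x/\varepsilon\ge R_M(\theta^0)-5\varepsilon s-C'_\varepsilon,
$$

where $C'_\varepsilon$ depends only on $\varepsilon$. Take the supremum over $\theta^0\in\Theta$, let $s\to\infty$, and then let $\varepsilon\to0$. ∎

### A.8 Proofs of (8) and the corollaries

*Proof of (8).* Write $g_j=g(\bar t_j)$. For any feasible allocation, Jensen's inequality and $g_j\le1/2$ give

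$$
\sum_jg_je^{-2r_j}\ge\Delta\exp\Big(-\frac2\Delta\sum_jg_jr_j\Big)\ge\Delta M^{-1/\Delta}.
$$

For the upper bound, recall that $\sum_j\sqrt{g_j}\le s$. From (7) and $\log_+z\le z/e$, we get $D_M\le s\sqrt\nu$ and $\log M\le s/(e\sqrt\nu)$. Multiply these two inequalities. ∎

*Proof of Corollary 1.* Theorem 1 gives $\mathcal R_n=R_{\rm MA}+D_M+o(s)$, and $s/2\le R_{\rm MA}\le s$. Part (i) follows from $0\le\Delta-D_M\le\log M$, and part (ii) follows from (8). When $G>0$, (8) also gives

$$
G\exp\{-\log M/(Gs)\}\le D_M/s\le G.
$$

This proves (iv) and the necessity in (ii).

For the necessity in (i), (8) shows that $D_M\le\Delta/e$ when $\log M=s/G$. Convexity and monotonicity in $\log M$ then give

$$
\Delta-D_M\ge\tfrac12\Delta\min(1,\,G\log M/s).
$$

If $\liminf G>0$, the right side is $o(s)$ only when $\log M=o(s)$. ∎

*Proof of Corollary 2.* By summation by parts, $\sum_{j\ge2}j^{2\beta}\theta_j^2$ is a nonnegative combination of the $\Lambda_m(\theta)$. Hence $\mathcal E_n$ is an approximation class. By (2), the PAVA fit of any of its members satisfies $\sum_jj^{2\beta}\bar t_j\le nL$.

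Under this constraint, $\sum_j\min(t_j,1)$ is maximized by filling the coordinates up to level one in order. This gives $\sup_{\mathcal E_n}R_{\rm MS}\sim N_n$. Part (i) now follows from Theorem 1(ii) and Lemma 3(i).

By concavity and a Lagrange multiplier, $\sum_jh(t_j)$ is maximized by the nonincreasing sequence

$$
t_j=\{(J/j)^\beta-1\}_+,\qquad J\sim(1+1/\beta)^{1/(2\beta+1)}N_n.
$$

The maximum is asymptotic to $J\beta/(\beta+1)\sim R_n^*$. If $\log M_n/N_n\to\infty$, the upper bound in (8) gives $\sup_{\mathcal E_n}R_{M_n}\sim R_n^*$.

Conversely, the displayed sequence has $\Delta\asymp N_n$, because $g(t_j)$ is bounded away from zero for $J/3\le j\le J/2$. Along any subsequence with $\log M_n=O(N_n)$, the lower bound in (8) gives $\sup_{\mathcal E_n}R_{M_n}\ge R_n^*+cN_n$ eventually, for some $c>0$. Theorem 1(ii) completes the proof. ∎

### A.9 Proof of Proposition 2

The lower bound in Section A.7 allows any fixed $\theta_1$, so it remains valid. For the upper bound, put $s=\sup_{\Theta_n}R_{\rm MS}$ and fix $\varepsilon,\delta>0$. Let $\mathcal N$ be a finite subset of $\{z:a\le|z|\le b\}$ that comes within $\delta a$ of every point of this set. Apply Theorem 3 with $\lfloor M_n/|\mathcal N|\rfloor$ models. By Lemma 3(i), this reduction changes $R_{M_n}$ by $O(1)$.

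Each model constructed in Section A.6 has the form $c+\operatorname{span}(e_1)+E$, where $E$ is a linear subspace and $c$, $e_1$ and $E$ are mutually orthogonal. The offset $c$ of the selected model is supported on blocks with $\|Y_{B_k}\|^2\le d/\eta$. On each of them, its norm is at most $2\sqrt{d/\eta}+1$. Therefore

$$
\|c\|^2+|\langle c,Y-c\rangle|\le C_1s,
$$

where $C_1$ depends only on $\varepsilon$.

Replace each model by the linear subspaces $\operatorname{span}(\alpha e_1+c)+E$, for $\alpha\in\sqrt n\,\mathcal N$. The new list has at most $M_n$ members. Select $(c,E)$ as before, and select the $\alpha$ nearest to $Y_1$.

Let $z=Y_1e_1+c$, and let $\Pi$ be the projection onto $\operatorname{span}(\alpha e_1+c)$. The new and old fits differ by $\Pi Y-z$, and

$$
\|\Pi Y-z\|\le\|\Pi(Y-z)\|+\|\Pi z-z\|\le\frac{|\langle c,Y-c\rangle|}{|\alpha|}+\Big|1-\frac{Y_1}{\alpha}\Big|\,\|c\|.
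$$

We have $|\alpha|\ge a\sqrt n$ and $|Y_1-\alpha|\le|Z_1|+\delta a\sqrt n$. The mean square of the difference is therefore at most $4C_1\delta^2s+O(s^2/n)$, and the last term is $o(s)$. Apply Minkowski's inequality, and let $n\to\infty$, $\delta\to0$ and $\varepsilon\to0$ in turn. ∎
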